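# Exact error and phase transitions in low rank state tomography with few random bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of a tomography experiment depends on the number $k$ of measurement settings and on the number $m$ of repetitions of each setting. We find the exact trade-off between the two for Haar random bases and states of fixed rank $r$ with known spectrum, when the dimension $d$ grows and $m/d\to\mu$. For all but countably many $\mu$, the minimax mean square error converges to a limit given by a maximisation over $r$ real variables. For states with equal non-zero eigenvalues we derive the resulting phase diagram. Some estimator improves asymptotically on a blind guess if and only if $\mu(k-r-1)>r^2$. The limiting error tends to zero as $\mu\to\infty$ if and only if $k\geq\max(2r,3)$. In particular, two random bases are useless for a pure state at every finite $\mu$, whereas $2r$ bases suffice for every rank $r\geq2$. For $r\geq3$ the error with $2r$ bases decays as $\mu^{-1/2}$, instead of the usual $\mu^{-1}$.

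## 1. Introduction

A state of rank $r$ in dimension $d$ has about $2rd$ parameters, and a measurement in one basis provides $d-1$ probabilities. This suggests that low rank states can be estimated from few bases. Compressed sensing confirms this, up to constants and logarithms, for Pauli expectations [1] and for random bases [2].

Acharya, Kypraios and Guţă [3] asked the statistical question: how much accuracy is lost when the same number of copies is spread over fewer settings? They studied the large sample approximation of the mean square error (MSE),

$$
\mathbb E\|\hat\rho-\rho\|_2^2\approx N^{-1}\,\mathrm{Tr}\big(I(\rho|\mathcal S)^{-1}G\big).\tag{1}
$$

Here $N=km$, $I(\rho|\mathcal S)$ is the Fisher information of the design $\mathcal S$, and $G$ represents the Frobenius metric. For states with equal non-zero eigenvalues, they proved that $O(r\log d)$ random bases bring (1) close to its value for infinitely many bases. Arbitrary spectra were considered in [4]. Later work gave finite sample bounds of optimal order with many settings [5] and, for pure states, with $\tilde O(1)$ settings [6]. Pure state metrology with a constant number of bases is studied in [7].

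These results do not say what the best achievable error is at a given $k$ and $m$. The approximation (1) holds as $m\to\infty$ in fixed dimension, while experiments may collect less than one count per outcome: the eight ion experiment [8] had $m=100$ and $d=256$. Moreover, the Fisher information is local, so it cannot tell whether distant states explain the data equally well.

In this paper we determine the optimal error for Haar random bases, with $r$, $k$ and the known spectrum fixed, $d\to\infty$ and $m/d\to\mu$. Theorem 3.1 gives the limit of the minimax MSE for any spectrum, outside a countable set of $\mu$. For the states with equal eigenvalues considered in [3], Theorems 4.1 and 4.2 turn this formula into sharp thresholds.

- With $k\leq r+1$ bases, no estimator beats a blind guess at any finite $\mu$.
- With $k\geq r+2$ bases, estimation becomes possible exactly at $N\sim r^2d\,k/(k-r-1)$.
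- The error can be made arbitrarily small by increasing $\mu$ if and only if $k\geq\max(2r,3)$.

The closest earlier results concern phase retrieval, which corresponds to $r=1$. For Gaussian sensing matrices, the optimal error and the onset of recovery were found in [9, 10]. For unitarily invariant matrices, the replica method predicts a formula for the error [11, 12]. It is proved in [12] for products of a Gaussian matrix with another matrix, and a linear version is proved at high temperature in [13]. For a single Haar isometry, Dudeja, Ma and Maleki [14] proved that recovery is impossible with fewer than two measurements per dimension, and [12] predicts an all-or-nothing transition at that point. Our results for pure states agree with this picture.

For higher ranks the order parameter is a matrix, and the state determines its square root only up to a unitary factor. We combine a cavity argument in the spirit of Reeves and Pfister [15] with the Hamilton–Jacobi method of Chen, Mourrat and Xia [16]. That method needs a joint convexity property, which in [16] comes from the Gaussian form of the observations. For counts data we derive the required concavity from the limiting equation itself (Lemma A.3).

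## 2. Tomography with Few Settings and Few Repetitions

Fix integers $r\geq1$ and $k\geq2$, and positive numbers $\sigma_1,\dots,\sigma_r$ with sum one. Let $\Sigma=\mathrm{diag}(\sigma)$, and let $\mathbb S_\sigma$ be the set of $d\times d$ density matrices whose non-zero eigenvalues are the $\sigma_a$.

The design consists of $k$ independent Haar random orthonormal bases $\{u_{s,o}:o=1,\dots,d\}$, $s=1,\dots,k$. Each basis is measured on $m$ copies of $\rho$, and outcome $o$ has probability $u_{s,o}^*\rho\,u_{s,o}$. An estimator is any function of the bases and the counts, and may depend on $\sigma$. We study

$$
\mathrm{MSE}_d:=\inf_{\hat\rho}\ \sup_{\rho\in\mathbb S_\sigma}\mathbb E\|\hat\rho-\rho\|_2^2,\qquad m/d\to\mu\in(0,\infty),
$$

where the expectation is over the bases and the counts. The blind guess $\hat\rho=\mathbf 1/d$ has limiting error $\sum_a\sigma_a^2$.

The answer is expressed through a model of a *single outcome*. For $q\in[0,1)^r$ put $v_a=1-q_a$. Let $\omega_a$ and $z_a-\omega_a$, $a=1,\dots,r$, be independent centred circular complex Gaussians with variances $q_a$ and $v_a$. Given these, draw

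$$
y\sim\mathrm{Poisson}\Big(\mu\sum_a\sigma_a|z_a|^2\Big).\tag{2}
$$

The $z_a$ represent the rescaled amplitudes of the eigenvectors of $\rho$ along one basis vector, and $y$ is the count of that outcome. The vector $\omega$ represents what the remaining data reveal about $z$. We write $J_\mu(q):=I(\omega;y)$ for the mutual information, in nats.

## 3. An Exact Formula for the MSE

Define

$$
\mathcal F_\mu(q):=kJ_\mu(q)+\sum_{a=1}^r\Big[\log(1-q_a)+(k-1)\log\Big(1+\frac{q_a}{k-1}\Big)\Big],\qquad R(t):=\frac{kt}{k-1+t}.
$$

**Theorem 3.1.** *For all $\mu>0$ outside a countable set, $\mathcal F_\mu$ has a unique maximiser $q$ in $[0,1)^r$. Whenever the maximiser is unique and $m/d\to\mu$,*

$$
\lim_{d\to\infty}\mathrm{MSE}_d=\mathcal E(\mu):=\sum_{a=1}^r\sigma_a^2\big(1-R(q_a)^2\big).
$$

*The minimax error is attained by the posterior mean for the uniform prior on $\mathbb S_\sigma$.*

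Since $\mathrm{MSE}_d$ is non-increasing in $m$, its limit points at an exceptional $\mu$ lie between the one-sided limits of $\mathcal E$.

The proof is given in Appendix A. We discard a small fraction of the outcomes in each basis. A discarded vector is then uniformly distributed in a large subspace, independently of the other data, and this makes the model (2) asymptotically exact. Next we replace the counts, one at a time, by linear Gaussian observations, for which the error is explicit. The mutual information turns out to be concave along this path, and its tangents at the two ends identify $q$.

## 4. Settings vs Repetitions

In this section $\sigma_a=1/r$ for all $a$, so the blind guess has limiting error $1/r$. Both theorems are proved in Appendix B.

**Theorem 4.1.** *Let $\sigma_a=1/r$ and $m/d\to\mu\in(0,\infty)$. If*

$$
\mu\,(k-r-1)\leq r^2,
$$

*then $\mathrm{MSE}_d\to1/r$. Otherwise $\limsup_d\mathrm{MSE}_d<1/r$.*

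Thus the number of copies needed to learn anything is larger by the factor $k/(k-r-1)$ than in the limit of many settings.

For pure states, an estimate $\hat\psi$ with mean fidelity $F$ under the uniform prior gives the estimator $F\hat\psi\hat\psi^*$, whose mean error is $1-F^2$. Hence the mean fidelity of every estimate tends to zero when $\mu(k-2)\leq1$. This includes two bases at every finite $\mu$.

### 4.1 Many repetitions

**Theorem 4.2.** *Let $\sigma_a=1/r$, and let $\mu$ range over the values at which the maximiser in Theorem 3.1 is unique.*

1. *If $k<2r$, then $\mathcal E(\mu)\geq r^{-1}(1-k^2/4r^2)$.*
2. *If $k=2r$ and $r\geq2$, then $\mathcal E(\mu)\to0$ as $\mu\to\infty$. If $r\geq3$, then $c_r\mu^{-1/2}\leq\mathcal E(\mu)\leq C_r\mu^{-1/2}$ for large $\mu$, with positive constants $c_r,C_r$.*
3. *If $k>2r$, then $k\mu\,\mathcal E(\mu)\to2r(k-1)/(k-2r)$ as $\mu\to\infty$.*

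*Together with Theorem 4.1, this shows that $\mathcal E(\mu)\to0$ if and only if $k\geq\max(2r,3)$.*

As an example, take $r=3$ and recall that $k\mu\sim N/d$. Four bases are useless. Five bases become informative at $m\sim9d$, but leave an error of at least $11/108$. Six bases give an error of order $\sqrt{d/N}$. Seven or more give an error of order $d/N$, as in (1).

At $k=2r$ the numbers of probabilities and of parameters agree to leading order for every $r$. Parameter counting therefore cannot explain why this design fails for pure states and succeeds for all higher ranks. The difference comes from lower order terms in the information carried by a single outcome.

## 5. Conclusions

We have computed the limiting minimax error of low rank tomography with a fixed number of Haar random bases and a number of copies proportional to the dimension. For equal eigenvalues we have located the onset of estimation, and found the least number of bases that allows arbitrarily small error.

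The rank is fixed throughout, the spectrum is known, and $d\to\infty$ is taken before $\mu\to\infty$. We have not shown that the optimal error can be reached efficiently, nor found the rate for $r=2$, $k=4$. The cavity argument uses the invariance of the Haar measure, and so does not cover the Pauli settings of [3].

## Appendix A. Proof of Theorem 3.1

Amplitudes such as $z$ and $\omega$ are row vectors, and operations on $\mathbb R^r$ are coordinatewise. The norm $\|\cdot\|$ is Euclidean or Frobenius. Constants $C$ do not depend on $d$ or on the parameter $\delta$ introduced below. We use three known results.

**(T1)** [17] Let $x$ be a complex random vector with finite fourth moment, and let $w$ be standard complex Gaussian noise independent of $x$ and of any other data. Then $I(x;xS^{1/2}+w\,|\,\text{data})$ is concave in the matrix $S\succeq0$. Its gradient is the expected posterior covariance of $x$.

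**(T2)** [18] The Haar measure on $U(d)$ satisfies $\mathrm{Var}f\leq(C/d)\,\mathbb E\|\nabla f\|^2$.

**(T3)** [19, Theorem 3.96] Let $u$ be a bounded vector function of locally bounded variation, and let $H$ be $C^1$. Then $D(H\circ u)=\overline{\nabla H}\cdot Du$. Here $\overline{\nabla H}$ is the average of $\nabla H$ on the segment joining the one-sided approximate limits of $u$.

***The single outcome model.*** We use three channels $B(y|z)$:

- the *Poisson* channel (2);
- the *Gaussian* channel $y=z\,\mathrm{diag}(\lambda)^{1/2}+w$, with $\lambda\in[0,\infty)^r$;
- the *silent* channel, which has no output.

Their densities are continuous in $z$ and at most one. The score $S=\partial_{\bar z}\log B(y|z)$ has conditional mean zero given $z$. Also $\mathbb E[|S_a|^2|z]$ is at most $\mu$, $\lambda_a$ and $0$ in the three cases.

Allow $z-\omega$ to have any covariance $0\preceq V\preceq\mathbf 1$, with $\omega$ of covariance $\mathbf 1-V$. Put

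$$
\eta=\mathbb E[z|\omega,y],\qquad e_B(V)=\mathbb E(z-\eta)^*(z-\eta),\qquad\Psi_B(V^{-1})=I(z;\omega,y).
$$

Observing $\omega$ is equivalent to a Gaussian observation with $S=V^{-1}-\mathbf 1$. By (T1), $\Psi_B$ is concave with gradient $e_B$.

For $V=\mathrm{diag}(v)$ write $\gamma=1/v$. The matrix $e_B$ is then diagonal, by invariance under the phases of the $z_a$. Integration by parts gives

$$
\gamma_a(\eta_a-\omega_a)=\mathbb E[S_a|\omega,y]=\partial_{\bar\omega_a}\log p(y|\omega).\tag{A.1}
$$

For the Poisson channel we drop the subscript $B$, and have

$$
\Psi(\gamma)=\sum_a\log\gamma_a+I(z;y)-J_\mu(q),\qquad\partial_aJ_\mu=\gamma_a^2(v_a-e_a)=\gamma_a^2\,\mathbb E|\eta_a-\omega_a|^2,\tag{A.2}
$$

$$
\mathbb E[(1-t)^y|\omega]=\prod_a\frac1{1+\mu\sigma_av_at}\exp\Big(-\frac{\mu\sigma_a|\omega_a|^2t}{1+\mu\sigma_av_at}\Big).\tag{A.3}
$$

***Uniqueness of the maximiser.*** Maximisers exist because $J_\mu\leq I(z;y)<\infty$. Increasing $q_b$ or $\mu$ provides more information, and so decreases $e_a$. By (A.2), $\mathcal F_\mu$ is supermodular, and its maximisers are closed under coordinatewise maxima and minima.

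For $q_a>0$ the decrease of $e_a$ in $\mu$ is strict. Indeed, a count at $\mu'>\mu$ is a count at $\mu$ plus a further count. On the event that both vanish, the two posterior means are $\omega_a/(1+\mu\sigma_av_a)$ and $\omega_a/(1+\mu'\sigma_av_a)$, which differ.

We now argue as in [20]. Suppose that $q$ and $q'$ maximise $\mathcal F_\mu$ and $\mathcal F_{\mu'}$, with $\mu<\mu'$. If $q\not\leq q'$, then

$$
\mathcal F_{\mu'}(q\vee q')-\mathcal F_{\mu'}(q')\geq\mathcal F_{\mu'}(q)-\mathcal F_{\mu'}(q\wedge q')>\mathcal F_\mu(q)-\mathcal F_\mu(q\wedge q')\geq0,
$$

a contradiction. Each $\mu$ with several maximisers thus determines an open interval of values of $\sum_aq_a$, and these intervals are disjoint. There are only countably many such $\mu$.

From now on the maximiser $q$ is unique. It satisfies

$$
e_a=1-R(q_a).\tag{A.4}
$$

This is the stationarity condition if $q_a>0$, and follows from phase invariance if $q_a=0$.

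***An enriched experiment.*** Let $A$ be a $d\times r$ standard complex Gaussian matrix, independent of the bases, with columns $A_a$. For $j=(s,o)$ put $z_j=u_j^*A$, and pass $z_j$ through a channel to obtain $y_j$.

In each basis, a fraction $\delta<1$ of the vectors is silent. Among the others, a fraction $\tau$ is Poisson and a fraction $1-\tau$ is Gaussian with parameter $\lambda$. We allow $o(d)$ exceptions to these proportions. We also observe the side information

$$
Y=A\,\mathrm{diag}(h)^{1/2}+\Xi,\qquad h\in[0,\infty)^r,
$$

where $\Xi$ is standard Gaussian. We regard $Y$ as $d$ further Gaussian observations in the standard basis.

Let $\mathcal D$ consist of the bases and all observations, and put $M=\mathbb E[A|\mathcal D]$. *Replicas* $A^1,A^2,\dots$ are conditionally independent samples from the posterior.

Changing one channel changes $I(A;\mathcal D)$ by at most $C$, since $0\leq I(A;y_j|\text{rest})\leq I(z;y)$. Combining this with (T1), every sequence of dimensions has a subsequence along which $d^{-1}I(A;\mathcal D)$ converges locally uniformly to a function $i(\tau,h)$. This function is Lipschitz, concave in $h$, and unaffected by the exceptions. We work along such subsequences.

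Call $(\tau,h)$ *regular* if all $h_a>0$ and $i(\tau,\cdot)$ is differentiable at $h$. At such a point put $\chi=\nabla_hi$. By concavity, $d^{-1}\mathbb E\|A_a-M_a\|^2\to\chi_a$.

The posterior score is

$$
T=-A+\sum_ju_jS_j,
$$

where the sum includes the side information. Integration by parts gives $\mathbb E[T|\mathcal D]=0$ and $\mathbb E(A_a-M_a)^*T_a=-d$. Using Cauchy–Schwarz for the lower bound, and $Y$ alone for the upper bound, we get

$$
\frac1{1+h_a+k\max(\mu,\lambda_a)}\leq\chi_a\leq\frac1{1+h_a}.\tag{A.5}
$$

When $\tau=1$, the parameter $\lambda$ can be omitted from this bound.

**Lemma A.1.** *At a regular point, for any $\mathcal D$-measurable projection $P$,*

$$
\frac{M^*M}d\to\mathbf 1-\mathrm{diag}\,\chi,\qquad\frac{(A-M)^*PM}d\to0,\qquad\frac{A^{1*}PA^2-M^*PM}d\to0
$$

*in probability and in every $L^p$, $p<\infty$.*

*Proof.* Write $U$ for the bases and $\mathbf y$ for all observations. We first show that the information density

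$$
\log p(\mathbf y|A,U)-\log p(\mathbf y|U)
$$

has variance $O(d)$. The first term is a sum over boundedly many bases, and within each basis the summands are independent with bounded variance.

For the second term $L=\log p(\mathbf y|U)$, let $\ell_j=\log p(y_j|\mathbf y_{-j},U)\leq0$. Take the reference density $g(y)=2^{-y-1}$ for counts, and the standard Gaussian density otherwise. Then $\mathbb E[g(y_j)e^{-\ell_j}]\leq1$. So $-\ell_j$ is at most $-\log g(y_j)$ plus a variable with an exponential tail, and $\mathbb E\ell_j^4\leq C$.

Since $L-\ell_j$ does not involve $y_j$, the Efron–Stein inequality gives $\mathbb E\,\mathrm{Var}(L|A,U)\leq\sum_j\mathbb E\ell_j^2\leq Cd$.

Next consider $\bar L=\mathbb E[L|A,U]$. Differentiating the law of $y_j$ with respect to $\bar z_j$ produces

$$
b_j=\mathbb E[S_jL|A,U]=\mathbb E[S_j\ell_j|A,U],\qquad\|b_j\|^2\leq C\,\mathbb E[\ell_j^2|A,U].
$$

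Hence $\mathbb E\|\nabla_A\bar L\|^2\leq Cd$. The gradient with respect to a basis has two parts. The part from the law of $\mathbf y$ has squared norm at most $C\|A\|^2\sum_j\|b_j\|^2$. The part from $L$ itself is a conditional expectation of a matrix with squared norm at most $C\|A\|^2\sum_j\|S_j\|^2$. Both have mean square $O(d^2)$. The Gaussian Poincaré inequality and (T2) give $\mathrm{Var}\,\bar L=O(d)$, as claimed.

Now fix a unit column vector $x\in\mathbb C^r$ and put $\alpha=Ax$. Add the observation $dZ_t=\alpha\,dt+dB_t$ for $0\leq t\leq\varepsilon$, with $B$ a standard complex Brownian motion. Let $\alpha_t=\mathbb E[\alpha|\mathcal D,Z_{[0,t]}]$.

This observation is less informative than increasing every $h_a$ by $\varepsilon$. By differentiability at $h$, that increase lowers $\mathbb E\|A-M\|^2$ by at most $(\beta(\varepsilon)+o(1))d$, where $\beta(\varepsilon)\to0$ as $\varepsilon\to0$. The same bound therefore holds for $\mathbb E\|\alpha_t-\alpha_0\|^2$.

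By Girsanov's formula, as in [21], the new observation increases the information density by

$$
\int_0^\varepsilon\|\alpha-\alpha_t\|^2dt+2\,\mathrm{Re}\int_0^\varepsilon(\alpha-\alpha_t)^*dB_t.
$$

This increase has variance $O(d)$, by the first step applied with and without $Z_\varepsilon$. So does the stochastic integral. It follows that $\|\alpha-\alpha_0\|^2/d$ is within $C\sqrt{\beta(\varepsilon)}+o(1)$ of a constant in $L^1$.

Let $\varepsilon\to0$ and polarise in $x$. Then $(A-M)^*(A-M)/d$ concentrates around its mean. The mean is diagonal by phase invariance, so the limit is $\mathrm{diag}\,\chi$. Taking conditional expectations and using $A^*A/d\to\mathbf 1$ proves the first assertion.

Finally, let $\mathcal C$ be the posterior covariance of $A$, viewed as a vector in $\mathbb C^{dr}$. When every $h_a$ is increased by $\varepsilon$, a linear estimator already reduces the conditional error by

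$$
\mathrm{Tr}\,\varepsilon\mathcal C^2(\mathbf 1+\varepsilon\mathcal C)^{-1}\geq\|\mathcal C\|_{\rm op}-1/\varepsilon.
$$

Thus $\mathbb E\|\mathcal C\|_{\rm op}=o(d)$. The entries of $(A-M)^*PM$ have conditional second moment at most $\|\mathcal C\|_{\rm op}\|M\|^2$. Those of $(A^1-M)^*PA^2$ have conditional second moment at most $\|\mathcal C\|_{\rm op}\|A^2\|^2$. This proves the other two assertions in probability. All the normalised matrices have bounded moments, so convergence holds in $L^p$. ∎

***The cavity law.*** Let $P_s$ project onto the span of the silent vectors of basis $s$, and put $Q_s=M^*P_sM/\mathrm{rank}\,P_s$. For $j=(s,o)$, let $\mathcal D_{-j}$ be the data without $y_j$, and let $\pi_j$ be the law of $z_j$ given $\mathcal D_{-j}$.

**Lemma A.2.** *Let $\delta>0$. At a regular point define $\gamma=1/v$ by*

$$
k\gamma=1+h+(k-1)/\chi.\tag{A.6}
$$

*Then $Q_s\to\mathbf 1-\mathrm{diag}\,v$ in probability. The random measure $\pi_j$ converges in distribution, jointly with its mean, to the law of $z$ given $\omega$ in the single outcome model with $V=\mathrm{diag}\,v$. If $j$ has channel $B$, then*

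$$
I(A;y_j|\mathcal D_{-j})\to\Psi_B(\gamma)-\sum_a\log\gamma_a.
$$

*Proof.* Let $P$ project onto the span of $u_j$ and the silent vectors of basis $s$, and let $n$ be its rank. Take replicas given $\mathcal D_{-j}$, with posterior mean $M'$. This posterior does not depend on the choice of the basis vectors within the range of $P$. So, conditionally on $P$ and the replicas, $u_j$ is uniform on the unit sphere of that range.

It follows that $u_j^*A^1,\dots,u_j^*A^l$ are asymptotically conditionally Gaussian, with covariance blocks $A^{b*}PA^c/n$. The diagonal blocks tend to $\mathbf 1$, because $A$ is independent of $P$. By Lemma A.1, the other blocks equal $M'^*PM'/n+o_P(1)$.

The two experiments $\mathcal D$ and $\mathcal D_{-j}$ have the same limit $i$. Hence

$$
\mathbb E\|M-M'\|^2=\mathbb E\|A-M'\|^2-\mathbb E\|A-M\|^2=o(d),
$$

and $M'^*PM'/n=Q_s+o_P(1)$.

Pass to a subsequence along which $Q_s$ converges in distribution to $\mathbf 1-V_s$, where $0\preceq V_s\preceq\mathbf 1$ may be random. The joint laws of finitely many samples determine a random measure. Therefore $\pi_j$ converges, jointly with $Q_s$, to the conditional law of $z$ in the single outcome model with covariance $V_s$. Its mean converges as well, by uniform integrability.

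We need two consequences of this convergence. Write $B_y=B(y|\cdot)$, and let $p(y)$ be the marginal density of $y$. First, for functions $f,g$ of $(z_j,y_j)$,

$$
\mathbb E\Big[\mathbb E[f|\mathcal D]\,\overline{\mathbb E[g|\mathcal D]}\Big]=\int\mathbb E\,\frac{\pi_j(fB_y)\overline{\pi_j(gB_y)}}{\pi_j(B_y)}\,dy.\tag{A.7}
$$

For bounded continuous $f$ and $g$, the ratio is a bounded continuous function of $\pi_j$, with expectation at most $Cp(y)$ in modulus. So (A.7) converges to its single outcome value. This extends to all $f,g\in L^2$, since the law of $(z_j,y_j)$ does not depend on $d$. A bounded continuous factor $\varphi(Q_s)$ may be inserted, after replacing $Q_s$ by $M'^*PM'/n$.

Second,

$$
I(A;y_j|\mathcal D_{-j})=I(z;y)-\int\mathbb E\Big[\pi_j(B_y)\log\frac{\pi_j(B_y)}{p(y)}\Big]dy.
$$

By Jensen's inequality, the integrand lies between $0$ and $\mathbb E[B(y|z)\log(B(y|z)/p(y))]$, which is integrable. So this quantity also converges to its single outcome value.

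It remains to identify $V_s$. Let $\bar e$ be the average of the three functions $e_B$, weighted by the proportions of the channels. Apply (A.7) to the coordinates of $z$, with the factor $\varphi(Q_s)$, and sum over basis $s$. Vectors with the same channel are exchangeable, and $M^*M/d\to\mathbf 1-\mathrm{diag}\,\chi$. As $\varphi$ is arbitrary, we obtain

$$
\bar e(V_s)=\mathrm{diag}\,\chi\quad\text{almost surely.}
$$

Since $\bar e(V)\preceq V$ and $\chi>0$, the matrix $V_s$ is invertible. The map $\Gamma\mapsto\bar e(\Gamma^{-1})$ is the gradient of a strictly concave function, because the silent channel contributes $\delta\log\det\Gamma$. It is therefore injective. Hence $V_s$ is deterministic, and independent of $s$ and of the subsequence. By phase invariance it is diagonal, say $V_s=\mathrm{diag}(1/\gamma)$.

To prove (A.6), expand the identity $d^{-1}\mathbb E\,M_a^*T_a=0$. In the limit, the prior contributes $-(1-\chi_a)$ and the side information contributes $h_a\chi_a$. By (A.7) and (A.1), each $j$ with channel $B$ contributes $d^{-1}$ times

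$$
\gamma_a\,\mathbb E\,\bar\eta_a(\eta_a-\omega_a)=1-\gamma_a(e_B)_{aa}.
$$

Summing gives $0=-(1-\chi_a)+h_a\chi_a+k(1-\gamma_a\chi_a)$, which is (A.6). ∎

***Concavity along the interpolation.*** With $\gamma$ given by (A.6), define

$$
H(h,\chi)=k(1-\delta)\Big[\Psi(\gamma)-\sum_a\log(\gamma_a+\lambda_a)\Big].
$$

In the region (A.5) we have $\gamma\geq1+h>1$, so $H$ is $C^1$ there.

**Lemma A.3.** *If $\delta>0$, then $\partial_\tau i=H(h,\nabla_hi)$ almost everywhere, and $i$ is concave in $\tau$.*

*Proof.* At a regular point, Lemma A.2 shows that replacing one Gaussian channel by a Poisson channel changes $I(A;\mathcal D)$ by the bracket in $H$, up to $o(1)$. For almost every $h$, the point $(\tau,h)$ is regular for almost every $\tau$. Summing the replacements and using bounded convergence gives the equation.

Put $p=\nabla_hi$. Concavity in $h$ makes $D_hp$ a negative semidefinite, locally finite matrix measure. Moreover

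$$
D_\tau p_a=D_{h_a}[H(h,p)]
$$

is a locally finite measure, because $H$ is locally Lipschitz. Thus $p$ has locally bounded variation in $(\tau,h)$.

Write $\bar H_a$ for the averaged derivative $\partial H/\partial\chi_a$ in (T3). Applying (T3) twice gives

$$
D_\tau^2i=\sum_a\bar H_aD_\tau p_a=\Big(\sum_a\frac{\partial H}{\partial\chi_a}\frac{\partial H}{\partial h_a}\Big)d\tau\,dh+\sum_{a,b}\bar H_a\bar H_b\,D_{h_a}p_b.
$$

The last sum is non-positive. The first is also non-positive, since (A.6) gives

$$
\frac{\partial H}{\partial\chi_a}=-\frac{k-1}{\chi_a^2}\frac{\partial H}{\partial h_a}.
$$

Hence $D_\tau^2i\leq0$, and continuity gives concavity for every $h$. ∎

**Lemma A.4.** *For every $\varepsilon>0$ there is $\varepsilon'>0$ with the following property. If $0\leq\delta<\varepsilon'$, $\|h\|<\varepsilon'$, and $(1,h)$ is regular for some subsequential limit, then $\|\chi-(1-R(q))\|\leq\varepsilon$.*

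By (A.6), $v$ then tends to $1-q$ as $\delta,h\to0$.

*Proof.* Put

$$
\Phi_h(\lambda)=k\Psi\big(1+h+(k-1)\lambda\big)-(k-1)\sum_a\log(1+h_a+k\lambda_a).
$$

Substitute $1+(k-1)\lambda=1/(1-q')$. Then (A.2) gives

$$
\Phi_0(\lambda)=kI(z;y)-\mathcal F_\mu(q'),\qquad\frac1{1+k\lambda}=1-R(q').
$$

In particular, $\Phi_0$ has a unique minimiser, which corresponds to $q$.

Let $\mathcal I_d$ be the value of $d^{-1}I(A;\mathcal D)$ when all channels are Poisson and there is no side information. It differs from $i(1,h)$ by at most $C(\delta+\|h\|)+o(1)$. At $\tau=0$ and $\delta=0$, the observations amount to side information with parameter $h+k\lambda$. Hence

$$
\Big|i(0,h)-\sum_a\log(1+h_a+k\lambda_a)\Big|\leq C\delta.\tag{A.8}
$$

At almost every $(\tau',h')$, Lemma A.3 gives

$$
i(\tau,h')\leq i(\tau',h')+(\tau-\tau')H\big(h',\nabla_hi(\tau',h')\big)\quad\text{for all }\tau\in[0,1].\tag{A.9}
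$$

We shall use the following fact. When concave functions converge, their gradients at converging points tend to the gradient of the limit, provided the latter exists.

Fix $\lambda$ and $h>0$, and take a subsequence realising $\limsup\mathcal I_d$. Apply (A.9) with $\tau=1$, and let $\delta\to0$ and $(\tau',h')\to(0,h)$. By (A.8) the gradient tends to $1/(1+h+k\lambda)$, so $\gamma\to1+h+(k-1)\lambda$. The right side of (A.9) then tends to $\Phi_h(\lambda)$. Letting $h\to0$ and minimising over $\lambda$, we obtain

$$
\limsup_d\mathcal I_d\leq\min\Phi_0.
$$

Now let $\delta>0$ and let $(1,h)$ be regular. Choose $\lambda$ so that $\chi=1/(1+h+k\lambda)$. By (A.5), $\lambda\in[0,\mu]^r$. Use this $\lambda$ in the interpolation, along a further subsequence. Apply (A.9) with $\tau=0$ and $(\tau',h')\to(1,h)$ to get

$$
i(1,h)\geq i(0,h)+H(h,\chi)\geq\Phi_h(\lambda)-C\delta.
$$

Consequently $\Phi_0(\lambda)\leq\min\Phi_0+C(\delta+\|h\|)$. By compactness, $\lambda$ is close to the unique minimiser. This proves the lemma for $\delta>0$. The case $\delta=0$ follows from convergence of gradients as $\delta\to0$. ∎

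***Lower bound on the error.*** Let $\mathcal D^0$ consist of the bases and all Poisson counts, with no side information. Put $\rho_A=A\Sigma A^*/d$. We claim that every estimator based on $\mathcal D^0$ satisfies

$$
\|\hat\rho-\rho_A\|^2\geq\mathcal E(\mu)-o_P(1).\tag{A.10}
$$

Along a subsequence, add side information at a small regular $h$, with $\delta=0$ and $\tau=1$. Let $\Delta=\rho_A-M\Sigma M^*/d$, and let $\Delta^1,\Delta^2$ be its values at two replicas. Lemma A.1 gives, in $L^2$,

$$
\|\Delta\|^2\to\sum_a\sigma_a^2\big(1-(1-\chi_a)^2\big),\qquad\mathrm{Tr}\,\Delta^1\Delta^2\to0.
$$

The conditional second moment operator of $\Delta$ has squared Hilbert–Schmidt norm $\mathbb E[(\mathrm{Tr}\,\Delta^1\Delta^2)^2|\mathcal D]$. So the component of $\Delta$ along any $\mathcal D$-measurable unit direction is $o_P(1)$. Taking the direction of $\hat\rho-M\Sigma M^*/d$ gives

$$
\|\hat\rho-\rho_A\|^2\geq\|\Delta\|^2-o_P(1).
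$$

Letting $h\to0$ and using Lemma A.4 proves (A.10).

***Upper bound on the error.*** We must show that the same error can be reached without side information. Let $z_1,z_2$ be the amplitudes of two vectors in the first basis. The matrix entries of $\rho_A$ in this basis are exchangeable. Hence the Bayes error for $\rho_A$ equals the Bayes error for $z_1\Sigma z_2^*$, up to $O(1/d)$. Fix a subsequence along which this error converges.

Let $\mathcal D^{(n)}$ be obtained from $\mathcal D^0$ by silencing the first $n$ vectors in each basis. Let $Y_0$ be side information with every $h_a=\delta^2$. By the chain rule,

$$
\sum_nI(Y_0;y_{1,n}|\mathcal D^{(n)})\leq I(Y_0;A)\leq r\delta^2d.
$$

For large $d$, some $n\in[\delta d,2\delta d]$ therefore has a summand at most $2r\delta$. Pass to a subsequence along which $n/d$ and the normalised mutual information converge. Choose a regular $h$ with all $h_a\leq\delta^2$, and let $Y$ be the corresponding side information. By data processing, the bound $2r\delta$ also holds for $Y$.

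The statistician can simulate a copy $Y'$ of $Y$ from its conditional law given $\mathcal D^{(n)}$. Let $M$ and $M'$ be the posterior means of $A$ computed from $(\mathcal D^{(n)},Y)$ and $(\mathcal D^{(n)},Y')$. Take $u_1,u_2$ to be silent vectors of the first basis, and put

$$
\omega_j=u_j^*M,\qquad\omega_j'=u_j^*M'.
$$

By Pinsker's inequality, the two predictive laws for the withheld count $y_1$ differ by at most $C\sqrt\delta$ in expected total variation. By Lemma A.2, these laws are asymptotically $p(\cdot|\omega_1)$ and $p(\cdot|\omega_1')$.

Let $d\to\infty$ and then $\delta\to0$, along subsequences. Since $u_1,u_2$ are uniform in the silent subspace, the triples $(z_j,\omega_j,\omega_j')$, $j=1,2$, converge in law to a mixture. Given the mixing variable, which is their covariance matrix, they are independent and identically distributed centred circular Gaussians.

By Lemmas A.1, A.2 and A.4, the two triples $(z_j,\omega_j,y_j)$ become independent copies of the single outcome model at $q$. Furthermore,

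$$
p(\cdot|\omega_1)=p(\cdot|\omega_1')\quad\text{almost surely.}
$$

Group the indices $a$ according to the value $c=\mu\sigma_av_a$, and define the sesquilinear forms

$$
\Theta_c(\omega,\tilde\omega)=\sum_{a\,:\,\mu\sigma_av_a=c}\sigma_a\,\omega_a\overline{\tilde\omega_a}.
$$

The functions $t/(1+ct)$ are linearly independent. So (A.3) shows that $p(\cdot|\omega)$ determines the numbers $\Theta_c(\omega,\omega)$, and is determined by them.

Given the covariance, the Hermitian form $\Theta_c(\omega,\omega)-\Theta_c(\omega',\omega')$ thus vanishes on the support of the Gaussian, which is a complex subspace. Polarisation yields

$$
\Theta_c(\omega_i,\omega_j)=\Theta_c(\omega_i',\omega_j'),\qquad i,j\in\{1,2\}.
$$

By (A.1), $\eta_a(\omega,y)$ equals $\omega_a$ times a real factor. This factor depends only on the group of $a$, on $y$, and on the numbers $\Theta_c(\omega,\omega)$. Therefore

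$$
\eta(\omega_1',y_1)\,\Sigma\,\eta(\omega_2',y_2)^*=\eta(\omega_1,y_1)\,\Sigma\,\eta(\omega_2,y_2)^*\quad\text{almost surely.}
$$

The right side is a conditional expectation of $z_1\Sigma z_2^*$. By (A.4), its mean square error is

$$
\sum_a\sigma_a^2\big(1-(1-e_a)^2\big)=\mathcal E(\mu).
$$

The left side is computed from $\mathcal D^0$ and private randomness. Truncate it continuously at a large level, pass to the limits above, and then remove the truncation. This shows that the Bayes error has limit superior at most $\mathcal E(\mu)$. Together with (A.10), the loss of the Bayes estimator converges to $\mathcal E(\mu)$ in probability.

***Return to the original experiment.*** Put $A_0=A(A^*A)^{-1/2}$ and $\rho=A_0\Sigma A_0^*$. Then $\rho$ is uniform on $\mathbb S_\sigma$, and $\|\rho-\rho_A\|\to0$ in probability.

On the event $\|A^*A/d-\mathbf 1\|\leq L/\sqrt d$, all ratios $u^*\rho_Au/u^*\rho u$ equal $1+O(L/\sqrt d)$. The Poisson counts generated by $\rho$ then have conditional relative entropy $O(L^2)$ with respect to those generated by $\rho_A$. This event has probability arbitrarily close to one for large $L$.

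Consequently, events of vanishing probability in the Gaussian model also have vanishing probability when the counts come from $\rho$. Both conclusions in probability transfer to that model. Projecting an estimator onto the density matrices reduces its loss and makes the loss bounded. So the Bayes error tends to $\mathcal E(\mu)$ when each basis is measured a $\mathrm{Poisson}(\mu d)$ number of times.

Choose non-exceptional values $\mu'<\mu<\mu''$. With probability tending to one, $m$ lies between the corresponding Poisson sample sizes in every basis. The limit points of the Bayes error with $m$ repetitions therefore lie in $[\mathcal E(\mu''),\mathcal E(\mu')]$. Both endpoints tend to $\mathcal E(\mu)$ as $\mu',\mu''\to\mu$, by continuity of $\mathcal F$ and uniqueness of its maximiser.

Finally, the posterior mean is equivariant under simultaneous rotations of the state and the bases. Its risk is thus constant on $\mathbb S_\sigma$, so it is minimax. ∎

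## Appendix B. Proof of Theorems 4.1 and 4.2

Let $\sigma_a=1/r$. If $q$ is a maximiser, so is the coordinatewise maximum of its permutations. It therefore suffices to study $f_\mu(q)=\mathcal F_\mu(q,\dots,q)$ for scalar $q$. Put

$$
v=1-q,\qquad x=q/v,\qquad\nu=r(1+x)/\mu,\qquad\theta=\|\omega\|^2/v,\qquad X=\|z\|^2/v.
$$

Then $\theta/x$ has the $\mathrm{Gamma}(r,1)$ law. Given $\theta$, the variable $X$ has mean $r+\theta$ and variance $r+2\theta$. The count $y$ is Poisson with mean $X/\nu$.

Let $F(\theta)$ be the Fisher information of $y$ about $\theta$, and put $W=\mathbb E[\theta F(\theta)]$. Equations (A.1) and (A.2) give

$$
f_\mu'(q)=\frac{kW-rR}v,\qquad R=R(q)=\frac{kx}{k-1+kx}.\tag{B.1}
$$

**Lemma B.1.** *For $\theta>0$,*

$$
\text{(a)}\ \ \theta F\geq\frac\theta{(1+\nu)r+(2+\nu)\theta},\qquad\text{(b)}\ \ \theta F\leq\frac\theta{(1+\nu)(r+\theta)},
$$

$$
\text{(c)}\ \ \theta F\leq\frac1{2+\nu},\qquad\text{(d)}\ \ \theta F<\frac{1-e^{-2\theta/r}}2.
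$$

*Proof.* (a) This is the Cramér–Rao inequality for $\nu y$, which has mean $r+\theta$ and variance $r+2\theta+\nu(r+\theta)$.

(b) Put $p=1/(1+\nu)$. Expanding the logarithm of (A.3) shows that $y$ has the law of $\sum_{j\geq1}jN_j$. Here the $N_j$ are independent Poisson variables with means $p^j(r/j+(1-p)\theta)$. Revealing all the $N_j$ can only increase the Fisher information, so

$$
F\leq\sum_{j\geq1}\frac{(1-p)^2p^j}{r/j+(1-p)\theta}=p\,\mathbb E\frac K{r+\theta K}\leq\frac p{r+\theta}.
$$

In the middle expression $K=(1-p)j$ with probability $(1-p)p^{j-1}$. The last step is Jensen's inequality, using $\mathbb EK=1$.

(c) We use Stam's argument [22]. Let $\zeta$ be the real coordinate of $z/\sqrt v$ along $\omega$. It has mean $\sqrt\theta$ and variance $1/2$. The score of $y$ with respect to $\sqrt\theta$ has variance $4\theta F$.

This score is the conditional expectation, given $y$, of each of two uncorrelated variables. One is $2(\zeta-\sqrt\theta)$, with variance $2$. The other is the derivative of the Poisson log-likelihood in $\zeta$, with variance at most $4/\nu$. Their best convex combination gives $4\theta F\leq(1/2+\nu/4)^{-1}$.

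(d) Choose real coordinates in which all $2r$ components of $\omega$ are equal. Then

$$
X=\tfrac12\sum_{i=1}^{2r}(a+g_i)^2,\qquad a^2=\theta/r,
$$

with independent standard real Gaussians $g_i$. Revealing every $|a+g_i|$ gives $2\theta F\leq\mathcal J(a)$, where $\mathcal J(a)$ is the Fisher information of $|a+g|$ about $a$. With $w=a+g$,

$$
1-\mathcal J(a)=\mathbb E[w^2\,\mathrm{sech}^2(aw)]=e^{-a^2/2}\,\mathbb E[g^2\,\mathrm{sech}(ag)]\geq e^{-a^2/2}(1+a^2)^{-3/2}>e^{-2a^2}.
$$

The first inequality uses $\cosh t\leq e^{t^2/2}$. ∎

***The onset of estimation.*** Suppose that $k\geq r+2$ and $\mu(k-r-1)\leq r^2$. Then $r(1+\nu)\geq k-1+(k-r-1)x$. By (b) and Jensen's inequality, for $x>0$,

$$
W\leq\frac x{(1+\nu)(1+x)}\leq\frac{rx}{(1+x)\big(k-1+(k-r-1)x\big)}<\frac{rx}{k-1+kx}.
$$

Suppose instead that $k\leq r+1$, and put $u=x/(r+x)$. By (d),

$$
2W<1-\Big(1+\frac{2x}r\Big)^{-r}=1-\Big(\frac{1-u}{1+u}\Big)^r\leq\frac{2ru}{1+ru}=\frac{2rx}{r+(r+1)x}\leq\frac{2rx}{k-1+kx}.
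$$

The middle inequality is immediate if $ru\geq1$. Otherwise it follows from $r\,\mathrm{artanh}\,u\leq\mathrm{artanh}(ru)$.

In both cases (B.1) gives $f_\mu'<0$ on $(0,1)$. Zero is then the unique maximiser, and $\mathrm{MSE}_d\to1/r$.

Conversely, if $\mu(k-r-1)>r^2$, then (a) gives

$$
\liminf_{x\to0}\frac Wx\geq\frac1{1+r/\mu}>\frac r{k-1}.
$$

So $f_\mu$ increases near zero, and zero is not a maximiser. Apply Theorem 3.1 at a non-exceptional value between the threshold and $\mu$. Monotonicity in $m$ completes the proof of Theorem 4.1.

***Fewer than $2r$ bases.*** At a non-zero maximiser, (B.1) gives $R=kW/r$. By (c), $R\leq k/(2r)$. Since $\mathcal E=(1-R^2)/r$, this proves part 1 of Theorem 4.2.

***More than $2r$ bases.*** By (a), $W$ is bounded below by a quantity tending to $1/2$ as $x\to\infty$ and $\nu\to0$. Hence there is $c>0$ such that $kW-rR\geq c$ whenever $1/c\leq1+x\leq c\mu$. Elsewhere $kW-rR\geq-r$. Integrating (B.1) gives $\max f_\mu\geq c\log\mu-C$.

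On the other hand, $f_\mu(q)\leq kI(\omega;z)=kr\log(1+x)$. So $x\to\infty$ at the maximiser, and $W=rR/k\to r/k$.

By (c), $\nu$ stays bounded. Then (a) and (c) give $W=1/(2+\nu)+o(1)$, whence $\nu\to(k-2r)/r$. Since $v=r/(\mu\nu)$,

$$
\mathcal E(\mu)\sim\frac{2(1-R)}r\sim\frac{2(k-1)v}{kr}\sim\frac{2r(k-1)}{k\mu(k-2r)}.
$$

This proves part 3.

***Exactly $2r$ bases, $r\geq3$.*** The maximiser is non-zero for large $\mu$, by the proof of Theorem 4.1. It satisfies $1/W=2+(2r-1)/(rx)$. Use (c), and use (a) with Jensen's inequality and $\mathbb E\theta^{-1}=1/((r-1)x)$. This gives

$$
\nu\leq\frac{2r-1}{rx}\leq\nu+\frac{(1+\nu)r}{(r-1)x}.
$$

Therefore

$$
\nu x\leq2,\qquad\nu\Big(x+\frac r{r-1}\Big)\geq\frac{r^2-3r+1}{r(r-1)}>0.
$$

As $\nu=r(1+x)/\mu$, the value $x$ is of order $\sqrt\mu$. Hence $\mathcal E(\mu)$ is of order $\mu^{-1/2}$.

***Four bases and rank two.*** Define $f_\infty$ by observing $X$ instead of $y$. Then $f_\mu\leq f_\infty$ by data processing, and $f_\mu\to f_\infty$ pointwise by lower semicontinuity of mutual information. It suffices to show that $f_\infty$ is strictly increasing, since the maximisers of $f_\mu$ must then tend to one.

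Formula (B.1) and bound (a) hold for $f_\infty$, with $\nu=0$. Put $\phi(\theta)=1-2\theta F(\theta)$. By (B.1), we must show that

$$
\mathbb E\phi(\theta)<\frac3{3+4x}\quad\text{for all }x>0.\tag{B.2}
$$

Bound (a) gives $\phi\leq1/(1+\theta)$. For a second bound, note that $\phi=2\,\mathbb E\,\mathrm{Var}(\zeta|X)$ at fixed $\theta$, with $\zeta$ as in the proof of (c).

Given $X$, the variable $u=2\sqrt\theta(\sqrt X-\zeta)$ has density proportional to $u^{1/2}(b-u)^{1/2}e^{-u}$ on $(0,b)$, where $b=4\sqrt{\theta X}$. Put $\psi(u)=u+u/(2(b-u))$. Integration by parts gives

$$
\mathbb E\psi=3/2,\qquad\mathrm{Cov}(\psi,u)=\mathbb Eu.
$$

Since $\psi(u)-u$ is non-negative and increasing, $\mathrm{Var}\,u\leq\mathbb Eu\leq3/2$. Thus $\phi\leq3/(4\theta)$.

The density of $\theta$ is $\theta e^{-\theta/x}/x^2$. Our two bounds on $\phi$ therefore imply

$$
\frac3{3+4x}-\mathbb E\phi\geq\frac1{x^2}\int_0^\infty D(\theta)e^{-\theta/x}d\theta,\qquad D(\theta)=\Big(\frac1{1+\theta}-\frac14\Big)_+-\frac34e^{-4\theta/3}.
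$$

On $[0,2]$ we have $D\geq0$. Indeed, the function $\log(1-\theta/3)+4\theta/3-\log(1+\theta)$ vanishes at zero, and on this interval its derivative is

$$
\frac43-\frac4{(3-\theta)(1+\theta)}\geq0.
$$

For $t\geq2$,

$$
\int_0^tD(\theta)\,d\theta\geq\log3-\frac12-\frac9{16}>0.
$$

The primitive of $D$ is thus non-negative, and positive beyond $2$. One more integration by parts proves (B.2), and completes the proof of Theorem 4.2. ∎
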